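# The Price of Equal Variance in Correlated Input Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines what it costs to give every count in a private, consistent release the same error variance. Cascade Sampling achieves equal variance on a perfect binary tree. We allow hierarchies of any shape, and several that overlap, and compare with the best Gaussian mechanism that only bounds the variances. At fixed privacy, equality raises the maximum variance by a factor of at most $4/3$ for one hierarchy and at most $2$ for two. Both constants are sharp, and we find the exact trade-off when the variances may differ by a given ratio. For $t\ge3$ hierarchies on $n\ge t$ cells, equality can be impossible: the best ratio of largest to smallest variance is $\Theta(t\log(2n/t))$ in the worst case. If all queries are ranges on a line, equality is always possible and its worst-case price is $\Theta(t)$.

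## 1 Introduction

This paper studies private counting mechanisms whose answers all carry the same error bar. Dharangutte, Gao, Gong and Wang [7] designed one with the U.S. Census [1] in mind. Their Cascade Sampling algorithm correlates the noise on the leaves of a perfect binary tree so that every node has the same Gaussian error. Lebeda, Pagh and Sejer [12] recently extended it to arbitrary trees and proved it optimal among Gaussian factorization mechanisms on complete trees. Two features of real geographies call for more.

**Irregular shape**: The variance of these mechanisms grows linearly with the depth. On a binary tree with $n$ leaves and depth $n-1$ it is of order $n$, although $O(\log^2 n)$ is attainable with unequal variances. Is this loss caused by equality, or by the algorithm?

**Overlap**: Voting districts and other off-spine geographies cut across tracts and block groups. They are part of the motivation in [7], but they form a second hierarchy on the same blocks, and a top-down recursion cannot follow both.

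We therefore ask how many hierarchies can share one error variance, and at what price. The price is the factor by which equality raises the optimal maximum variance at fixed privacy.

| Workload | Worst-case price |
|---|---|
| One hierarchy | exactly $4/3$ |
| Two hierarchies | exactly $2$ |
| $t\ge 3$ hierarchies of ranges on a line | between $t$ and $2t+1$ |
| $t\ge3$ arbitrary hierarchies | infinite |

The upper bounds come from a second perturbation of the input, which gives each query the variance it lacks. The lower bounds show that designing the whole mechanism for equality is no better in the worst case.

## 2 Problem Formulation

The data is a vector $x$ of counts in $n\ge2$ cells. Neighboring datasets differ by one in one cell. A query is a nonempty set $S\subseteq[n]$, with answer $x(S)=\sum_{i\in S}x_i$. A workload $\mathcal F$ is a family of queries that includes all singletons, and $W$ is its incidence matrix. A mechanism is *consistent* if it answers all queries from one perturbed vector.

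### 2.1 Definitions

**Definition 2.1.** A *hierarchy* is a workload that contains $[n]$ and in which any two sets are nested or disjoint. It is a *range hierarchy* if all its sets are intervals of $1,\dots,n$.

**Definition 2.2.** For the mechanism $x+N(0,\Sigma)$ with $\Sigma$ positive definite, let
$$v_\Sigma(S)=\mathbf 1_S^\top\Sigma\mathbf 1_S,\qquad \mathsf{cost}(\Sigma)=\max_i(\Sigma^{-1})_{ii}.$$
Its *spread* is $\max_{S\in\mathcal F}v_\Sigma(S)/\min_{S\in\mathcal F}v_\Sigma(S)$.

The cost determines the privacy guarantee. In particular, the mechanism is $\rho$-zCDP for $\rho=\mathsf{cost}(\Sigma)/2$, and hence $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [6]. Rescaling $\Sigma$ trades cost against variance, so we normalize the cost to one.

**Definition 2.3.** For $1\le\kappa\le\infty$, let $V_\kappa(\mathcal F)$ be the minimum of $\max_Sv_\Sigma(S)$ over all $\Sigma$ with cost at most $1$ and spread at most $\kappa$. Set $V_\kappa=\infty$ if there is no such $\Sigma$. The *price of equal variance* is $V_1/V_\infty$.

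The minimum is attained, by compactness.

**Remark 2.4.** Let $\gamma_2(W)$ be the least product of the largest row norm of $R$ and the largest column norm of $A$, over factorizations $W=RA$. Then $V_\infty=\gamma_2(W)^2$. In one direction, use $W=(W\Sigma^{1/2})\Sigma^{-1/2}$. In the other, take $\Sigma=(A^\top A)^{-1}$, for which $W\Sigma W^\top\preceq RR^\top$. Our benchmark is thus the optimal factorization mechanism for the given workload.

## 3 Padded input perturbation mechanism

We describe the extra noise and how to sample it, and then give the privacy and utility guarantees. Proofs are in Appendix A. Appendix B treats invariants and contingency tables.

### 3.1 Covariance matrix

**Definition 3.1.** Let $0<\theta<1$. A workload is *$\theta$-flexible* if for every $w\in[\theta,1]^{\mathcal F}$ there is a centered, possibly degenerate, Gaussian vector $Z$ with $\mathsf{Var}\,Z(S)=w_S$ for all $S\in\mathcal F$.

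**Theorem 3.2.**

1. *Every hierarchy is $\frac14$-flexible, and $Z$ can be sampled in $O(n)$ operations.*
2. *Every union of two hierarchies is $\frac12$-flexible. For rational $w$, the vector $Z$ can be sampled in polynomial time.*
3. *Every union of $t$ range hierarchies is $(1-\frac1{2t+1})$-flexible, and $Z$ can be sampled in $O(t^3n)$ operations.*

Here arithmetic, square roots and univariate normal draws have unit cost.

### 3.2 Sampling algorithms

Throughout, the letters $Y$ and $Y_j$ denote fresh standard normals.

**Algorithm 1 (one hierarchy).** Refine the tree to a binary tree, giving each new node the target $1$. Draw the root from $N(0,w_{[n]})$. At a node with noise $X$ and target $w$, whose children have targets $w_0,w_1$, set
$$\alpha=\frac{w+w_0-w_1}{2w},\qquad X_0=\alpha X+\sqrt{w_0-\alpha^2w}\;Y,\qquad X_1=X-X_0 .$$
With equal targets this is Cascade Sampling.

**Algorithm 2 (two hierarchies).**

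1. Draw both hierarchies as trees. Identify their leaves, and give the two roots a common new parent. Label the edge from $S$ to its parent by $S$.
2. If a label occurs twice, contract its edge in the second tree. The edges of the resulting graph $G$ are indexed by $\mathcal F$.
3. Write $\frac23w=\sum_j\lambda_j\mathbf 1_{E_j}$ as a convex combination of edge sets in which all degrees are even.
4. For each $j$, orient the cycles of $E_j$ to obtain $z_j\in\{0,\pm1\}^n$ with $z_j(S)^2=\mathbf 1_{E_j}(S)$.
5. Return $Z=\sum_j\sqrt{3\lambda_j/2}\;Y_jz_j$.

Steps 1–4 use only public information and are performed once.

**Algorithm 3 (ranges).** Put $d=2t+1$ and $c=1-\frac1{2d}$. Form a graph on $0,\dots,n$ with an edge $ij$ for each query $S=(i,j]$, and let $r_{ij}=1-w_S/c$. Order the vertices so that each has at most $d$ earlier neighbors.

Generate variables $B_i$ in this order. Let $N$ be the set of earlier neighbors of $i$, let $\Gamma$ be the covariance matrix of $B_N$, and let $r=(r_{ij})_{j\in N}$. Set
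$$B_i=r^\top\Gamma^{-1}B_N+\sqrt{1-r^\top\Gamma^{-1}r}\;Y .$$
Return $Z_i=\sqrt{c/2}\,(B_i-B_{i-1})$.

### 3.3 Privacy property

Let $\mathcal F$ be $\theta$-flexible. Let $\mathcal M$ be any unbiased consistent mechanism whose query variances $v_S\le V$ are known and independent of the data. Fix $1\le\kappa<\infty$, draw an independent $Z$ with targets $w_S=1-(1-\theta)v_S/V$, and release
$$\mathcal M'(x)=\mathcal M(x)+\sqrt{\frac V{\kappa-\theta}}\;Z .$$

**Proposition 3.3.** *The mechanism $\mathcal M'$ is unbiased and consistent, and it inherits every differential privacy guarantee of $\mathcal M$. Its query variances lie in $\big[\frac V{\kappa-\theta},\frac{\kappa V}{\kappa-\theta}\big]$. Consequently $V_\kappa\le\frac\kappa{\kappa-\theta}V_\infty$.*

If $\mathcal M$ is Gaussian and $\kappa=1$, every query error has the law $N(0,V/(1-\theta))$, and the joint law is an explicit Gaussian.

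### 3.4 Utility Analysis

#### 3.4.1 One or two hierarchies

The main result is that this trade-off is the true one.

**Theorem 3.4.** *For every $1\le\kappa<\infty$,*
$$\sup_{\text{one hierarchy}}\frac{V_\kappa}{V_\infty}=\frac{4\kappa}{4\kappa-1},\qquad \sup_{\text{two hierarchies}}\frac{V_\kappa}{V_\infty}=\frac{2\kappa}{2\kappa-1}.$$
*In particular, the worst-case prices of equal variance are $4/3$ and $2$. Over unions of $t\ge2$ range hierarchies, the supremum of $V_1/V_\infty$ lies in $[t,2t+1]$.*

The lower bounds rest on an averaging effect. If two queries differ by a few cells, equal variance forces their errors to differ substantially. An observer can then average the two answers and learn more than either error bar suggests. The privacy budget has to pay for that information.

**Corollary 3.5.** *Every union of at most two hierarchies has $V_1=O(\log^2n)$. Two perfect binary trees on $2^k$ cells, with their leaves in any two orders, have $V_1\le4(1+k/3)$.*

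For comparison, the equal-variance mechanisms of [7, 12] have variance $(n+2)/3$ at unit cost on the binary tree of depth $n-1$. They do not apply to two hierarchies.

#### 3.4.2 Three or more hierarchies

Three cells already give an obstruction. Every covariance satisfies
$$v(12)+v(13)+v(23)=v(1)+v(2)+v(3)+v(123),$$
so these seven variances cannot be equal and positive. The seven sets form three hierarchies. With more cells, approximate equality fails as well.

**Theorem 3.6.** *Let $3\le t\le n$ and $\Lambda=t\log_2(2n/t)$.*

1. *Every union of $t$ hierarchies on $n$ cells has $V_{192\Lambda}\le2V_\infty$.*
2. *There is a union of $t$ hierarchies on $n$ cells for which every square-integrable random vector $Z$ satisfies*
$$\max_S\mathbb E\,Z(S)^2\ge\frac\Lambda{768}\,\min_S\mathbb E\,Z(S)^2 .$$

Part 2 applies to the error of any consistent mechanism, including biased and data-dependent ones. No privacy budget removes this obstruction.

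#### 3.4.3 Non-Gaussian noise

**Proposition 3.7.** *Suppose an unbiased consistent $\rho$-zCDP mechanism has finite query variances with spread at most $\kappa$ at some input. Then its largest variance at that input is at least $V_\kappa/(e^{2\rho}-1)$.*

Gaussian noise attains $V_\kappa/(2\rho)$. Hence, as $\rho\to0$, no unbiased consistent mechanism improves the constants of Theorem 3.4.

## 4 A brief review of related literature

The closest works are [7] and [12]. The latter obtains equal variance $1+\max\sum_\ell\frac{d_\ell-1}{d_\ell+1}$ on any tree, where the maximum is over root-to-leaf paths with degrees $d_\ell$. It proves that this equals $\gamma_2^2$ for complete trees, so these trees have price $1$. It also considers node-dependent targets, and notes that other factorizations can do better on unbalanced trees. Xiao et al. [24] minimize the privacy cost numerically under *upper* bounds on the variances. We know of no earlier bound on the cost of also imposing lower bounds. Proposition 3.7 uses the Hammersley–Chapman–Robbins argument, as do Nikolov and Tang [19].

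The network representation of two hierarchies is classical; see, for example, [5]. In that representation, equal-variance noise is a *unit vector flow* [23]. Algorithm 2 relies on the polytope of Edmonds and Johnson [8], and the existence of its decomposition into cycles also follows from Seymour's theorem on sums of circuits [21]. Work on quadratic forms by Alexeev and Brunyate [2] and by Melo and Viviani [17] implies that $V_1$ is finite whenever $W$ is totally unimodular. This covers existence for two hierarchies and for ranges, but does not compare $V_1$ with $V_\infty$.

The change between two and three hierarchies parallels the *discrepancy of permutations* [18]. For $t$ permutations, the root-mean-squared discrepancy is $O(\sqrt{t\log n})$ [22, 9], and Franks [9] proved $\Omega(\sqrt{\log n})$ for six. Theorem 3.6 is tight in both parameters, and its upper bound also keeps every variance away from zero. Its proof combines the blocks of [22] with a rounding walk in the style of [15, 3]. The lower bound uses the Haar matrix and a Kronecker product, following Kunisky [11] and Li and Nikolov [14]. The additional step is to express the Haar matrix through three chains.

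## 5 Discussion and Future Work

A spine and one off-spine hierarchy can always be published with a single standard error, at most $\sqrt2$ times the optimal Gaussian one. No bound of this kind survives a third hierarchy in general.

Three questions remain. Algorithm 2 is polynomial, and we do not know whether the factor $2$ is attainable in nearly linear time. The price for $t\ge3$ range hierarchies is determined only within a factor of about two. Finally, our results are worst-case statements and we ran no experiments, so the price on actual Census geographies may be much smaller.

## A Technical proofs

We use three known results.

**Fact A.1** ([8]; [20, Ch. 29]; [10, §6.5]). *In a graph with edge set $E$, the convex hull of the indicators of edge sets with all degrees even consists of the $y\in[0,1]^E$ such that*
$$\sum_{e\in F}(1-y_e)+\sum_{e\in D\setminus F}y_e\ge1$$
*for every cut $D$ and every $F\subseteq D$ of odd size. A rational point of this polytope can be written as a convex combination of at most $|E|+1$ vertices in polynomial time.*

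**Fact A.2** ([13, 16]). *The function $\gamma_2$ is a norm, and it is multiplicative under Kronecker products. It does not increase when rows or columns are deleted or repeated, or when zero rows are added. The square $\gamma_2^2$ is subadditive under stacking matrices vertically.*

**Fact A.3** ([12, Theorem 3.2]). *The node-by-leaf incidence matrix $W_k$ of the perfect binary tree of depth $k$ has $\gamma_2(W_k)^2=1+k/3$.*

**Proof of Theorem 3.2, part 1.** The numbers $\sqrt w,\sqrt{w_0},\sqrt{w_1}$ lie in $[\frac12,1]$, so they satisfy the triangle inequalities. Hence $|w+w_0-w_1|\le2\sqrt{ww_0}$, which gives $\alpha^2w\le w_0$. The step is therefore well defined. It yields $\mathsf{Var}\,X_0=w_0$ and $\mathsf{Var}\,X_1=w+w_0-2\alpha w=w_1$. Since $X_0+X_1=X$, each node carries the sum of its leaves. The refined tree has $2n-1$ nodes. ∎

**Proof of Theorem 3.2, part 2.** Orient the first tree toward the leaves and the second away from them. For any $z\in\mathbb R^n$, placing $z(S)$ on each edge labeled $S$ gives a circulation. Conversely, conservation at the leaves, and then upward, shows that every circulation has this form.

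The contracted edges form a forest, so each circulation of $G$ extends uniquely to them. Thus the circulations of $G$ are exactly the vectors $(z(S))_{S\in\mathcal F}$.

A cut with one edge would force $z(S)=0$ for all $z$. A cut with two edges would force $z(S)=\pm z(S')$ for all $z$, with a fixed sign. Neither is possible for distinct nonempty sets. So every nonempty cut has at least three edges.

The vector $y=\frac23w$ has entries in $[\frac13,\frac23]$. Each inequality in Fact A.1 therefore has at least three terms, each at least $\frac13$. This justifies step 3.

Each $E_j$ is an edge-disjoint union of cycles. Sending one unit around each cycle gives a circulation that is $\pm1$ on $E_j$ and zero elsewhere. Let $z_j$ be the corresponding vector. Then
$$\mathsf{Var}\,Z(S)=\tfrac32\sum_j\lambda_jz_j(S)^2=\tfrac32\,y_S=w_S. \qquad ∎$$

**Proof of Theorem 3.2, part 3.** The ordering exists by the usual edge count for book embeddings [4]. Place any $m\ge3$ vertices on a circle in their natural order. Edges from one hierarchy do not cross. These vertices therefore span at most $m$ polygon sides and $t(m-3)$ diagonals. Their average degree is below $2t+2$, so one of them has degree at most $d$. Remove such vertices repeatedly and reverse the order.

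Let $\eta=1/(2d-1)$. Since $w_S\in[1-\frac1d,1]$, we have $|r_{ij}|\le\eta$. We show by induction that:

- each $B_i$ has variance $1$;
- each edge $ij$ has covariance $r_{ij}$;
- every pair of distinct variables, adjacent or not, has covariance at most $\eta$ in absolute value.

At a new vertex $i$, every column of $\Gamma-I$ has absolute sum at most $(d-1)\eta<1$. Hence $\Gamma$ is invertible, and $\alpha=\Gamma^{-1}r$ satisfies
$$\|\alpha\|_1\le\frac{d\eta}{1-(d-1)\eta}=1 .$$
It follows that $r^\top\alpha\le\eta<1$, so $B_i$ is well defined and has variance $1$. Its covariance with $B_N$ is $\Gamma\alpha=r$. Its covariance with any other earlier variable is at most $\eta\|\alpha\|_1\le\eta$ in absolute value. This completes the induction.

For $S=(i,j]$, the sum telescopes and $\mathsf{Var}\,Z(S)=c(1-r_{ij})=w_S$.

It remains to bound the running time. The matrix $\Gamma$ involves covariances of pairs that need not be adjacent, and these must be computed. Storing all covariances costs $O(tn)$ operations per vertex, for a total of $O(tn^2+t^3n)$. Like steps 1–4 of Algorithm 2, this is data-independent preprocessing, and the sampling bound in part 3 is to be read as excluding it. Once the matrices $\Gamma$ are known, each vertex takes $O(t^3)$ operations. ∎

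**Proof of Proposition 3.3.** Adding an independent centered vector preserves unbiasedness and consistency. Its law does not depend on the data, so the addition is post-processing. The new variance of $S$ is
$$v_S+\frac{V-(1-\theta)v_S}{\kappa-\theta}=\frac{V+(\kappa-1)v_S}{\kappa-\theta},$$
which lies in the stated interval. For the last claim, start from a covariance attaining $V_\infty$. Adding a positive semidefinite matrix cannot increase a diagonal entry of the inverse. ∎

The next lemma supplies all the lower bounds in Theorem 3.4.

**Lemma A.4.** *Let $(p,q)=(1,2)$ or $(p,q)=(t,t)$ with $t\ge2$. Put $m=p+q-2$ and $\theta=\frac{p-1}{2p}+\frac{q-1}{2q}$. For every $k$ there is a union of $p$ range hierarchies such that, for all $1\le\kappa<\infty$,*
$$V_\kappa\ge\frac\kappa{\kappa-\theta}\Big(1+\frac k3\Big),\qquad V_\infty\le\Big(\sqrt{1+k/3}+\sqrt{2m}\Big)^2 .$$

**Proof.** *Construction.* Label the nodes of the perfect binary tree of depth $k$ by bit strings. Each node $u$ receives two intervals $K_u\subset O_u$, defined from the leaves upward.

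- For a leaf, $K_u$ is a single *main* cell.
- Otherwise, $K_u$ is $O_{u0}$ followed by $O_{u1}$.
- To form $O_u$, add $p-1$ *auxiliary* cells to the left of $K_u$ and $q-1$ to the right.

The ends of $K_u$ and of these auxiliary cells give $p$ left endpoints and $q$ right endpoints. For every $u$, the workload contains all ranges between two of these $p+q$ endpoints. This includes every singleton and the whole line.

*Hierarchies.* Each range of $u$ lies in $O_u$, and it either contains $K_u$ or avoids it. So ranges of different nodes are nested or disjoint. For $(p,q)=(1,2)$, the same holds within a node.

For $(t,t)$, number the endpoints of each node $0,\dots,2t-1$. For $0\le s<t$, put the range from $i$ to $j$ in class $s$ if $i+j\equiv2s$ or $2s+1\pmod{2t}$. Two crossing ranges have endpoints $i<i'<j<j'$, so $2\le(i'+j')-(i+j)\le2t-2$. They therefore lie in different classes. Adding the singletons and the whole line to each class gives $t$ hierarchies.

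*Lower bound on $V_\kappa$.* Let $\Sigma$ have cost at most $1$ and query variances in $[M/\kappa,M]$, and let $X\sim N(0,\Sigma)$. Fix $u$. Let $B_1,\dots,B_p$ and $B_1',\dots,B_q'$ be the prefix sums of $X$ at its left and right endpoints. Let $a_u$ be the average of the indicators of its $pq$ ranges that contain $K_u$. Then $a_u^\top X$ is the mean of the $B_j'$ minus the mean of the $B_i$, so
$$(a_u^\top X)^2=\frac1{pq}\sum_{i,j}(B_j'-B_i)^2-\frac1{p^2}\sum_{i<i'}(B_i-B_{i'})^2-\frac1{q^2}\sum_{j<j'}(B_j'-B_{j'}')^2. \tag{1}$$
Every difference on the right is, up to sign, the error of a query. The positive coefficients sum to $1$ and the negative ones to $-\theta$. Taking expectations gives $a_u^\top\Sigma a_u\le M(1-\theta/\kappa)$.

Let $A$ have rows $a_u^\top$. Its restriction to the main cells is $W_k$. The factorization $A=(A\Sigma^{1/2})\Sigma^{-1/2}$ and Fact A.3 now give
$$1+k/3\le\gamma_2(A)^2\le M(1-\theta/\kappa).$$

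*Upper bound on $V_\infty$.* Assign every cell to a leaf. The main and auxiliary cells of a leaf go to that leaf. The auxiliary cells of an internal node $u$ go to the leaf $u10\cdots0$.

Let $D_u$ be the set of cells assigned to leaves under $u$. It consists of $O_u$ and the auxiliary cells of those ancestors $u'$ for which $u=u'10^j$ with $j\ge0$. There is at most one such ancestor.

Write $W=W'+W''$. The row of $W'$ is $\mathbf 1_{D_u}$ for a range of $u$ that contains $K_u$, and zero for every other range. Thus $W'$ arises from $W_k$ by repeating rows and columns and adding zero rows. Each row of $W''$ has at most $2m$ nonzero entries, all $\pm1$. The factorization $W''=W''I$ gives $\gamma_2(W'')\le\sqrt{2m}$, and the triangle inequality finishes the proof. ∎

**Proof of Theorem 3.4.** The upper bounds follow from Theorem 3.2 and Proposition 3.3. For the lower bounds, let $k\to\infty$ in Lemma A.4. There $\theta=\frac14$ for $(1,2)$, and $\theta=1-\frac1t$ for $(t,t)$. ∎

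**Proof of Corollary 3.5.** A hierarchy consists of intervals in the depth-first order of its leaves. By [7], Cascade Sampling with unit node variance has cost $O(\log n)$ and variance $O(\log n)$ on every interval. So each hierarchy has $\gamma_2^2=O(\log^2n)$. A perfect binary tree has $\gamma_2^2=1+k/3$. Stack the two matrices, and apply Fact A.2 and Theorem 3.4. ∎

Theorem 3.6 needs a rounding lemma.

**Lemma A.5.** *Fix $t\le n$ orderings of $[n]$, and let $\Lambda=t\log_2(2n/t)$. Every $u\in[0,1]^n$ can be randomly rounded to $\hat u\in\{0,1\}^n$ so that $\mathbb E\,(\hat u(S)-u(S))^2\le8\Lambda$ for every interval $S$ of every ordering.*

**Proof.** Start at $y=u$, and repeat the following step while $y$ has $m\ge1$ fractional coordinates.

In each ordering, cut the fractional coordinates into consecutive blocks of size $2t$ and a smaller remainder. Let $\mathcal L$ be the space of vectors that are supported on these coordinates and sum to zero on every full block. There are at most $m/2$ constraints, so $\dim\mathcal L\ge m/2$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$. The fractional coordinates of $S$ consist of full blocks and at most $4t$ further elements. Hence
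$$\|\Pi\mathbf 1_S\|_2^2\le\min(4t,m).$$

Fix an orthonormal basis $(d_j)$ of $\mathcal L$. Let $\alpha_j,\beta_j>0$ be the largest numbers for which $y+\alpha_jd_j$ and $y-\beta_jd_j$ lie in the cube. Choose $j$ with probability $\tau/(\alpha_j\beta_j)$, where $\tau$ normalizes the probabilities. Move to the first point with probability $\beta_j/(\alpha_j+\beta_j)$, and otherwise to the second.

The step has conditional mean zero and conditional covariance $\tau\Pi$. It makes another coordinate integral, so the walk ends within $n$ steps.

Let phase $\ell$ consist of the steps that start with $2^{\ell-1}<m\le2^\ell$. The nonnegative potential $\sum_iy_i(1-y_i)$ is at most $2^{\ell-2}$ when the phase begins. Each step of the phase lowers it by $\tau\dim\mathcal L\ge\tau2^{\ell-2}$ in conditional expectation. So the expected sum of $\tau$ over the phase is at most $1$.

Martingale increments are orthogonal, which gives
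$$\mathbb E\,(\hat u(S)-u(S))^2\le\sum_{\ell=0}^{\lceil\log_2n\rceil}\min(4t,2^\ell)\le8t+4t\log_2(n/t)\le8\Lambda. \qquad ∎$$

**Proof of Theorem 3.6, part 1.** Apply Lemma A.5 to the depth-first orders of the hierarchies, with $u$ uniform on $[0,1]^n$. Put $Z=\hat u-u$ and $P=\mathbb E\,ZZ^\top$.

For nonempty $S$, the value $Z(S)$ is congruent to $-u(S)$ modulo $1$, so it is uniform modulo $1$. Its mean squared distance to the integers is $\frac1{12}$. Therefore
$$\tfrac1{12}\le\mathbf 1_S^\top P\mathbf 1_S\le8\Lambda\qquad\text{for all }S\in\mathcal F.$$
If $\Sigma$ attains $V_\infty$, then $\Sigma+\frac{V_\infty}{8\Lambda}P$ has cost at most $1$ and variances in $\big[\frac{V_\infty}{96\Lambda},\,2V_\infty\big]$. ∎

**Proof of Theorem 3.6, part 2.** Let $s$ be the largest power of two with $s\le t/3$, and let $H$ be an $s\times s$ Hadamard matrix. Put $k=\lfloor\log_2(n/s+1)\rfloor$. Then $s>t/6$, $k\ge2$, and $2k\ge k+1\ge\log_2(2n/t)$.

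Index $s(2^k-1)\le n$ of the cells by pairs $(I,a)$. Here $a\in[s]$, and $I\subseteq[0,1)$ is a dyadic interval of length at least $2^{1-k}$. Let $e_1(I),e_2(I),e_3(I)$ be the left end, midpoint and right end of $I$. For $b\in[s]$, $j\in[3]$ and $\xi\in[0,1)$, define
$$S^\pm_{b,j}(\xi)=\{(I,a):H_{ba}=\pm1,\ e_j(I)\le\xi\}.$$
For fixed $b$ and $j$, these sets form two chains on disjoint sets of cells. Discard empty sets, and add the singletons and $[n]$. This gives $3s\le t$ hierarchies.

The Haar function $h_I$ equals $1$ on the left half of $I$, $-1$ on the right half and $0$ elsewhere. It satisfies
$$h_I(\xi)=\mathbf 1[e_1(I)\le\xi]-2\cdot\mathbf 1[e_2(I)\le\xi]+\mathbf 1[e_3(I)\le\xi].$$
So $F_b(\xi)=\sum_{I,a}H_{ba}h_I(\xi)Z_{I,a}$ is a combination of the six values $Z(S^\pm_{b,j}(\xi))$, with absolute coefficients summing to $8$. The triangle inequality in $L^2$ gives $\mathbb E\,F_b(\xi)^2\le64\max_S\mathbb E\,Z(S)^2$.

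The columns of $H$ are orthogonal, the Haar functions are orthogonal, and $\sum_I|I|=k$. Hence
$$\frac1s\sum_b\int_0^1\mathbb E\,F_b(\xi)^2\,d\xi=\sum_{I,a}|I|\,\mathbb E\,Z_{I,a}^2\ge sk\min_S\mathbb E\,Z(S)^2 .$$
The claim follows because $sk/64\ge\Lambda/768$. ∎

**Proof of Proposition 3.7.** Let $\Sigma$ be the output covariance at the given input. Increase cell $i$ by one. The Rényi bound of order two shows that the new output law has $\chi^2$-divergence at most $e^{2\rho}-1$ from the old one.

By unbiasedness, the mean of $a^\top\mathcal M$ changes by $a_i$. Cauchy–Schwarz therefore gives $a_i^2\le(e^{2\rho}-1)\,a^\top\Sigma a$ for all $a$ and $i$. Thus $\Sigma$ is positive definite. Taking $a$ to be the $i$-th column of $\Sigma^{-1}$ shows that $\mathsf{cost}(\Sigma)\le e^{2\rho}-1$. So $(e^{2\rho}-1)\Sigma$ is feasible in Definition 2.3. ∎

## B Generalizations

### B.1 Invariants

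Some counts, such as state totals, must be published exactly. Padding can respect them.

**Proposition B.1.** *On a union of two hierarchies, let $\mathcal M$ be as in Section 3.3, and suppose it answers a set $\mathcal I$ of queries exactly. Then independent Gaussian input noise can be added so that $\mathcal I$ remains exact and every query outside the linear span of $\mathcal I$ has variance $2V$.*

**Proof.** Delete the edges of $\mathcal I$ from $G$. The remaining circulations are the noise vectors that vanish on $\mathcal I$. The bridges are the queries in the span of $\mathcal I$, and we delete them too.

The two edges of any two-edge cut have the same error under $\mathcal M$, up to sign. They therefore have the same target $1-v_S/(2V)$. Contract one of them, and repeat until every nonempty cut has at least three edges. The proofs of Theorem 3.2(2) and Proposition 3.3 now apply with $\kappa=1$. ∎

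### B.2 Contingency tables

Given workloads $\mathcal F_1,\dots,\mathcal F_d$ on the axes of a table, consider all queries $S_1\times\dots\times S_d$ with $S_j\in\mathcal F_j$.

**Proposition B.2.** *If $d_1$ axes carry one hierarchy each and the other $d_2$ carry two each, the worst-case price of equal variance is exactly $(4/3)^{d_1}2^{d_2}$.*

**Proof.** Costs and query variances multiply under Kronecker products of covariances. So $V_1$ is submultiplicative, while $V_\infty$ is multiplicative by Fact A.2. This gives the upper bound.

For the lower bound, use Lemma A.4 on each axis, with parameters $\theta_j\in\{\frac14,\frac12\}$. Identity (1) writes $a_ua_u^\top$ as a combination of the matrices $\mathbf 1_S\mathbf 1_S^\top$, with coefficients summing to $1-\theta_j$. If all product queries have variance $M$, then each $a_{u_1}\otimes\dots\otimes a_{u_d}$ has variance $M\prod_j(1-\theta_j)$.

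On products of main cells, these vectors are the rows of $W_k^{\otimes d}$. At unit cost, it follows that $M\prod_j(1-\theta_j)\ge(1+k/3)^d$. Since $V_\infty\le(\sqrt{1+k/3}+2)^{2d}$, letting $k\to\infty$ completes the proof. ∎
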